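\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\agap}{\overline{\mathrm{gap}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\cost}{\mathrm{cost}}

\title{Self-Play in Large Games Is as Hard as Adversarial Learning\\ for Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with $m$ actions suffers regret of order $\sqrt{T\log m}$ against an adversary, but learners who play a fixed game against one another can do much better. The known improvements deteriorate with the number of players $n$. We prove that this is unavoidable for randomized and communicating learners alike. For all horizons $T\le n^{\Omega(1)}$, bringing even the average regret of the players below a small constant times the adversarial rate requires $2^{n/\mathrm{poly}(T)}$ bits of communication. When the game is public, the same task is PPAD-hard under randomized reductions. Both results apply to any method that outputs a coarse correlated equilibrium as a mixture of $T$ product distributions. They follow from a reduction from Brouwer's fixed point problem whose size is polynomial in $T$.
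\end{abstract}

\section{Introduction}

No-regret self-play is a standard way to compute equilibria. Each of $n$ players repeatedly chooses a mixed strategy over $m$ actions and updates it using the payoffs she observes. Her regret after $T$ rounds is the amount by which the best fixed action would have outperformed her. If every regret is at most $\varepsilon T$, the average of the $T$ strategy profiles is an $\varepsilon$-coarse correlated equilibrium (CCE). The growth of the regret thus determines how many rounds are needed to reach equilibrium.

There are two kinds of guarantees. The first treats the other players as an adversary. The Hedge algorithm then has regret $O(\sqrt{T\log m})$, regardless of the number of players \cite{CL06}. The second uses the fact that the other players are learning too. Optimistic Hedge has regret $O(n\log m\log^4T)$ in self-play \cite{DFG21}, and recent dynamics remove the dependence on $T$ altogether \cite{ALM26,LFO26,SP26}. These bounds grow with $n$, so in a large game they improve on Hedge only after many rounds.

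Our goal is to decide whether self-play can help sooner. Is there an algorithm with regret $\mathrm{polylog}(n,m,T)$, or even $T^{0.49}\,\mathrm{polylog}(n,m)$? The adversarial lower bound does not answer this question, because players who start at a Nash equilibrium have no regret. A lower bound for self-play has to show that every low-regret sequence of profiles is hard to \emph{find}.

\paragraph{Summary of Main Contributions}
We show that the adversarial rate is optimal in self-play for a number of rounds that is polynomial in $n$. The lower bound has the right dependence on both $T$ and $m$, and it holds for the average regret over the players. It is unconditional for randomized players who know their own payoff functions, have unlimited computing power, and exchange up to $2^{n/\mathrm{poly}(T)}$ bits. It also holds for a polynomial-time coordinator who knows the whole game, unless PPAD has randomized polynomial-time algorithms. In these models, every regret bound that improves on $\sqrt T$ by a power of $T$ must grow polynomially with $n$.

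The proof rests on the observation that, with many players, a payoff function can tell from one sampled action profile which component of a mixture is being played. Payoffs in different components can then be made nearly orthogonal, so that the incentives to deviate add up like a random walk and do not cancel. We implement this with $O(\log T)$ layers of players. The main obstacle is that each layer amplifies the sampling error of the preceding ones, and a direct construction needs $T^{\Theta(\log T)}$ players to compensate. We design a decoder that amplifies this error by only a constant factor per layer.

Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:prelim} collects the tools we use. The reduction is given in Sec.~\ref{sec:reduction} and applied in Sec.~\ref{sec:apply}. Sec.~\ref{sec:conclusion} lists open questions, and the appendix proves the technical lemmas.

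\subsection{Related work}

Fast rates for general-sum games begin with Syrgkanis et al.~\cite{SALS15}, who bound the individual regrets by $O(T^{1/4})$ and their sum by a constant, with factors polynomial in $n$. The later work \cite{DFG21,ALM26,LFO26,SP26} improves the dependence on $T$. On the side of lower bounds, Tsuchiya \cite{T26} shows that the minimax regret of deterministic dynamics in $m\times m$ matrix games is $\Theta(\min\{T,\log m\})$, and Dagan et al.~\cite{DEEK26} study the limits of Optimistic Hedge. Lower bounds on the number of pure profiles in an equilibrium, such as \cite{SJFR26}, do not apply to learners who use mixed strategies.

Foster, Golowich and Kakade \cite{FGK23} proposed to bound the speed of learning through the hardness of \emph{sparse} equilibria, that is, mixtures of few product distributions. They did so for Markov games, and Peng and Rubinstein \cite{PR24} did so for games of incomplete information. Anagnostides, Kalavasis and Sandholm \cite{AKS24} single out the number of rounds needed in normal-form games as an open problem. They prove sum-of-squares lower bounds for sparse correlated equilibria and note that their argument does not seem to extend to CCE.

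The closest result is \cite{Sparse26}. It shows that for every fixed $T$, a $T$-sparse CCE of inverse-polynomial accuracy is PPAD-complete in three-player normal-form games. Our games have many players and are given by circuits or oracles, so our theorems do not imply that one. They allow $T$ to grow polynomially, reach the accuracy achieved by Hedge up to a constant, and include an unconditional bound. Communication lower bounds for uncoupled dynamics go back to Hart and Mansour \cite{HM10}. For $T=1$ ours recovers the $2^{\Omega(n)}$ bound of Babichenko and Rubinstein \cite{BR17} for approximate Nash equilibria.

We use the fixed point lower bounds of Rubinstein \cite{R16} and of Ganor, Karthik and P\'alv\"olgyi \cite{GKP21} as black boxes. The principle that a mixture of $T$ components can conceal its index for only $O(\log T)$ informative steps is from \cite{FGK23,PR24}, where players learn the index from what they observe in the game. Here the payoff function learns it. Replacing one variable by a population of players is common in query lower bounds \cite{CCT17,R16}. We also use bit sampling \cite{IM98}, signed hashing \cite{CCF02}, the fourth moment method \cite{B97} and pairwise independent sampling \cite{CG89}. Our decoder measures how many inputs must change for a score to change sign, as does the inverse sensitivity mechanism in differential privacy \cite{AD20}.

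\medskip
\noindent{\bf Notation:}
We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The symbol $\avg$ denotes a uniform average over the indicated indices. Logarithms written $\log$ and entropies are in base two. On $\R^d$ we use the \emph{normalized} norms $\|u\|_1=\avg_i|u_i|$ and $\|u\|_2=(\avg_iu_i^2)^{1/2}$. Thus
\begin{equation}\label{eq:norms}
\|u\|_2^2\le\|u\|_1\le\|u\|_2\qquad\text{for }u\in[-1,1]^d.
\end{equation}
The usual unnormalized norms are written $|\cdot|_1$ and $|\cdot|_\infty$.

\section{The Self-Play Model}\label{sec:model}

A game has $n$ players with $m\ge2$ actions each and payoff functions $U_p:[m]^n\to[-1,1]$. A distribution $\mu$ on action profiles is \emph{$T$-sparse} if it is given as
\[
\mu=\sum_{t\in[T]}w_t\,x^t,
\]
where $w$ is a probability vector and each $x^t$ is a product distribution. The \emph{gap} of player $p$ and the \emph{average gap} are
\[
\gap_p(\mu)=\max_{a'\in[m]}\E_{a\sim\mu}\big[U_p(a',a_{-p})-U_p(a)\big],
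\qquad
\agap(\mu)=\avg_{p\in[n]}\gap_p(\mu).
\]
The distribution is an $\varepsilon$-CCE if every gap is at most $\varepsilon$. The condition $\agap(\mu)\le\varepsilon$ is weaker, so lower bounds for it also apply to CCE and to correlated equilibria.

If the players use the profiles $x^1,\dots,x^T$ in $T$ rounds and $w$ is uniform, the regret of player $p$ is $\Reg_p=T\,\gap_p(\mu)$. We denote the adversarial rate by
\[
\varepsilon_{T,m}=\min\Big\{1,\sqrt{\tfrac{\log m}{T}}\Big\}.
\]

\subsection{Access to the game}

We consider three ways of producing a $T$-sparse distribution.
\begin{enumerate}
\item {\bf Protocols.} Each player knows her own payoff function and has unlimited computing power. The players have private and public random coins and write messages on a shared board. At the end, the board and the public coins determine $\mu$. The cost is the number of bits written.
\item {\bf Query algorithms.} A randomized algorithm adaptively names pure profiles and receives the payoffs of all players at each of them. The cost is the number of queries.
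\item {\bf Polynomial-time algorithms.} A randomized algorithm receives a Boolean circuit that computes all payoffs. It outputs the weights and the mixed strategies as rational numbers.
\end{enumerate}
Uncoupled learning dynamics with finitely represented strategies are protocols. In each round the players post their strategies, and each can then compute her exact vector of expected payoffs. A limit on precision is needed in this model, since one real number could encode a whole payoff table.

\section{Main Results}\label{sec:main}

The benchmark is the following protocol. Every player runs Hedge and posts a sampled action in each round. This costs $nT\lceil\log m\rceil$ bits. The empirical distribution of play is $T$-sparse, and its expected average gap is at most $\sqrt{2\ln m/T}$ \cite{CL06}. Our first theorem shows that improving on this by more than a constant factor has exponential cost.

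\begin{theorem}[Communication and query lower bound]\label{thm:comm}
There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $m\ge2$ and $n\ge(2T)^C$. Consider a protocol or a query algorithm for $n$-player, $m$-action games that has cost at most
\[
2^{\,n/(2T)^C}
\]
and outputs a $T$-sparse distribution $\mu$. Then there is a game on which, with probability at least $9/10$,
\[
\agap(\mu)>c\,\varepsilon_{T,m}.
\]
\end{theorem}

\begin{theorem}[Computational lower bound]\label{thm:ppad}
With the same constants, let $T=T(n)\ge1$ and $m=m(n)\ge2$ be computable in time polynomial in $n$, with $(2T)^C\le n$ for large $n$ and $m\le\mathrm{poly}(n)$. Suppose a randomized polynomial-time algorithm finds, for every $n$-player, $m$-action game and with probability at least $1/10$, a $T$-sparse distribution with $\agap(\mu)\le c\,\varepsilon_{T,m}$. Then every problem in PPAD can be solved in randomized polynomial time.
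\end{theorem}

Taking uniform weights in Thm.~\ref{thm:comm} gives the statement about regret.

\begin{corollary}[Regret in self-play]\label{cor:regret}
Let $1\le T\le\frac12n^{1/(2C)}$. For any randomized uncoupled dynamics whose strategies and messages take at most $2^{\sqrt n}$ bits in total, there is a game on which, with probability at least $9/10$,
\[
\avg_{p\in[n]}\Reg_p>c\,\min\big\{T,\sqrt{T\log m}\big\}.
\]
\end{corollary}

The corollary answers the question in the introduction. Suppose such dynamics guarantee $\E[(\Reg_p)_+]\le g(n)T^{1/2-\delta}$ for all players and horizons in all two-action games, where $\delta>0$. Taking $T=\lfloor\frac12n^{1/(2C)}\rfloor$ gives $g(n)=\Omega(n^{\delta/(2C)})$. In particular, a horizon-independent bound must be polynomial in $n$.

Thm.~\ref{thm:comm} also determines the number of rounds needed for an $\varepsilon$-CCE. For $\varepsilon\le c$, it is $\Theta(\log m/\varepsilon^2)$ as soon as $n$ exceeds a fixed polynomial in $\log m$ and $1/\varepsilon$. Reweighting the iterates does not help, and neither does selecting a few iterates from a very long run. A polynomial restriction on $T$ in terms of $n$ is to be expected, since the bound of \cite{DFG21} is smaller than the adversarial one for longer horizons.

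Both theorems come from the following reduction. A \emph{$\gamma$-fixed point} of $f:[0,1]^d\to[0,1]^d$ is a point with $\|f(u)-u\|_2\le\gamma$. Lipschitz constants refer to $\|\cdot\|_2$.

\begin{theorem}[Reduction from fixed points]\label{thm:reduction}
Fix $\lambda\ge1$ and $\gamma\in(0,1]$. There is a constant $C_0$ such that for every $T\ge1$ there are integers $K\le(2T)^{C_0}$ and $L=O(\log 2T)$ with the following property. For all $m\ge2$, $d\ge1$ and every $\lambda$-Lipschitz $f:[0,1]^d\to[0,1]^d$, there is an $m$-action game with $d$ groups of $K$ players such that:
\begin{enumerate}
\item[(i)] The payoffs of group $i$ depend on $f$ only through its coordinate $f_i$.
\item[(ii)] A map that does not depend on $f$ assigns $L$ points of $[0,1]^d$ to every product distribution. If $\mu$ is $T$-sparse and $\agap(\mu)\le\frac{\gamma^2}{11}\varepsilon_{T,m}$, then one of the $TL$ points assigned to its components is a $\gamma$-fixed point of $f$.
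\item[(iii)] If $f$ can be approximated in polynomial time, then a circuit for the game and a polynomial-time procedure for the map can be constructed in randomized polynomial time, with failure probability at most $e^{-d}$.
\end{enumerate}
\end{theorem}

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Hard Fixed Point Problems}

The next lemma contains the only hardness results that we take from the literature. Part (a) is Theorem~1.4 of \cite{R16}, proved in Section~3 there. Part (b) is the Euclidean case of the concatenation problem in Corollary~1.3 of \cite{GKP21}. Increasing $\lambda$ and decreasing $\gamma$ preserves both, so we state them with common constants.

\begin{lemma}[\cite{R16,GKP21}]\label{lem:brouwer}
There are constants $\lambda\ge1$, $\gamma\in(0,1]$ and $c_0>0$ such that the following hold for $\lambda$-Lipschitz maps $f:[0,1]^d\to[0,1]^d$.
\begin{enumerate}
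\item[(a)] Finding a $2\gamma$-fixed point is PPAD-hard, for maps whose description allows evaluation to any fixed precision in polynomial time.
\item[(b)] Let $d$ be even and sufficiently large. Suppose Alice knows $f_1,\dots,f_{d/2}$ and Bob knows the other coordinates. A randomized protocol that finds a $2\gamma$-fixed point with probability at least $2/3$ needs at least $2^{c_0d}$ bits.
\end{enumerate}
\end{lemma}

\subsection{Signed Hashing}

Let $b\le T\le2^L$, with $b$ a power of two. Identify $\{0,1\}^L$ with the field $\F_{2^L}$. Let $\Omega$ be the set of pairs of polynomials over this field, the first of degree at most three and the second of degree at most one. Thus $|\Omega|=2^{6L}$.

For $\omega\in\Omega$ and $h\in\{0,1\}^L$, one bit of the value of the first polynomial at $h$ defines a sign $\sigma_\omega(h)$. The first $\log b$ bits of the value of the second define a bucket $\beta_\omega(h)\in[b]$. For uniform $\omega$, the signs are uniform and four-wise independent, the buckets are uniform and pairwise independent, and the signs are independent of the buckets. Put
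\[
\varphi_\omega(h)=\sigma_\omega(h)\,e_{\beta_\omega(h)}\in\R^b,
\]
where $e_1,\dots,e_b$ is the standard basis. Strings shorter than $L$ are padded with zeros.

\begin{lemma}\label{lem:hash}
For every $W:\{0,1\}^L\to\R$ and every set $S$ of at most $T$ strings,
\[
\avg_{\omega\in\Omega}\Big|\sum_hW(h)\varphi_\omega(h)\Big|_1\ge\sqrt{\frac b{6T}}\;\sum_{h\in S}|W(h)|.
\]
\end{lemma}

\subsection{Sampling along Lines}

Let $q$ be a power of two. A \emph{line} is one of the $q^2$ sets $\{(x,sx+s'):x\in\F_q\}\subset\F_q^2$ with $s,s'\in\F_q$. Each line contains a fraction $1/q$ of the points.

\begin{lemma}\label{lem:lines}
Let $(a_z)_{z\in\F_q^2}$ be independent random vectors in $\{\pm1\}^b$, let $\bar x=\avg_z\E a_z$, and let $\ell$ be an independent uniform line. Then
\[
\E\Big|\avg_{z\in\ell}a_z-\bar x\Big|_\infty\le\sqrt{b/q}
\qquad\text{and}\qquad
\E\Big|\avg_{z\in\F_q^2}a_z-\bar x\Big|_\infty\le\sqrt{b/q}.
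\]
\end{lemma}

Lems.~\ref{lem:hash} and \ref{lem:lines} are proved in Apps.~\ref{app:hash} and \ref{app:lines}.

\section{Proof of Theorem \ref{thm:reduction}}\label{sec:reduction}

The players are arranged in $L$ layers. The strategies in layer $j$ encode a point $u_j\in[0,1]^d$. The payoffs in that layer are the displacement $f(u_j)-u_j$, multiplied by a hash of a label computed from $u_1,\dots,u_{j-1}$. We will arrange that the players earn almost nothing on average, whatever they play. A small average gap then requires their payoff vectors to cancel across the components of $\mu$. Hashing limits cancellation between components with different labels. Components with the same label can cancel, but then they tend to receive different labels in the next layer, and this can happen only $O(\log T)$ times.

\paragraph{Parameters.}
Let $\alpha=1/\lceil30/\gamma^2\rceil$ and $\Lambda=(\lambda+1)^2/(4\alpha)\ge1$. Both are constants. Let $b$ be the largest power of two that is at most $\min\{\log m,T\}$, so that
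\begin{equation}\label{eq:b}
\sqrt{b/T}\ge\varepsilon_{T,m}/\sqrt2.
\end{equation}
Set $L=\lceil(\Lambda/\alpha)\log(2T)\rceil$, and let $Q$ be the smallest power of two with
\begin{equation}\label{eq:Q}
Q\ge3TL\,(\Lambda/\alpha)\,(2/\alpha)^L.
\end{equation}
Then $Q=(2T)^{O(1)}$. Finally, put
\[
\eta=\alpha/T,\qquad R=Q^4,\qquad q=Q^5,\qquad\nu=\sqrt{b/q}.
\]
Since $b\le Q$ and $1/\eta\le Q$, we have $\nu\le Q^{-2}\le\eta/Q$.

For each $i$, fix a function $\tilde f_i$ with values in $\{0,\alpha,2\alpha,\dots,1\}$ and $|\tilde f_i-f_i|\le\alpha$, obtained by rounding $f_i$ or an approximation to it. Define $v(u)=\tilde f(u)-u\in[-1,1]^d$. We use three properties of $v$:
\begin{align}
&v_i(u)>0\ \Rightarrow\ u_i<1,\qquad v_i(u)<0\ \Rightarrow\ u_i>0,\label{eq:v1}\\
&\|v(u)\|_1\ge\gamma^2-\alpha\quad\text{if $u$ is not a $\gamma$-fixed point},\label{eq:v2}\\
&\|v(u)-v(u')\|_1\le3\alpha+\Lambda\|u-u'\|_1.\label{eq:v3}
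\end{align}
The first is immediate and the second follows from \eqref{eq:norms}. For the third, \eqref{eq:norms} bounds the left side by $2\alpha+(\lambda+1)\|u-u'\|_1^{1/2}$, and $(\lambda+1)\sqrt s\le\alpha+\Lambda s$ for all $s\ge0$.

\paragraph{Labels.}
A \emph{probe} is a pair $(i,s)\in[d]\times[Q]$. It reads the bit $\one\{u_i\ge s/Q\}$ from a point $u$. Exactly $\lfloor Qu_i\rfloor$ values of $s$ give the bit one. Hence a uniform probe satisfies
\begin{equation}\label{eq:probe}
\Big|\Pr[\text{the probe reads different bits from $u$ and $u'$}]-\|u-u'\|_1\Big|\le1/Q.
\end{equation}
A \emph{tower} is a sequence $\mathbf u=(u_1,\dots,u_L)$ of points in $[0,1]^d$, and a \emph{seed} is a sequence $\theta$ of $L$ probes. The \emph{label} $h_j^\theta(\mathbf u)\in\{0,1\}^{j-1}$ lists, for each $k<j$, the bit that the $k$th probe reads from $u_k$.

The game uses a family of seeds $\theta_{i,r}$, for $i\in[d]$ and $r\in[R]$. We abbreviate $h_j^{\theta_{i,r}}$ to $h_{j,i,r}$. The next lemma, proved in App.~\ref{app:seeds}, shows that a random family behaves like a uniform seed on all towers at once.

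\begin{lemma}\label{lem:seeds}
With probability at least $1-e^{-d}$, independent uniform seeds $\theta_{i,r}$ have the following properties for every $j\in[L]$.
\begin{enumerate}
\item[(a)] For all towers $\mathbf u,\mathbf u'$,
\[
\avg_{i,r}\one\{h_{j,i,r}(\mathbf u)\ne h_{j,i,r}(\mathbf u')\}\le\sum_{k<j}\|u_k-u'_k\|_1+\frac LQ.
\]
\item[(b)] For all towers $\mathbf u^1,\dots,\mathbf u^T$ and all $\psi^1,\dots,\psi^T\in\R^d$ with $\sum_t|\psi_i^t|\le1$ for each $i$,
\[
\avg_{i,r}N_i(\theta_{i,r})\ge\avg_i\E_\theta N_i(\theta)-\alpha,
\qquad\text{where}\quad
N_i(\theta)=\sum_h\Big|\sum_{t:\,h_j^\theta(\mathbf u^t)=h}\psi_i^t\Big|
\]
and $\theta$ is a uniform seed.
\end{enumerate}
\end{lemma}

These properties do not involve $f$. We fix seeds that have them. The following lemma, proved in App.~\ref{app:entropy}, states that in a typical layer there is little cancellation among towers with the same label.

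\begin{lemma}\label{lem:entropy}
Let $\mathbf u^1,\dots,\mathbf u^T$ be towers that contain no $\gamma$-fixed point, and let $w$ be a probability vector. Define
\begin{equation}\label{eq:W0}
W^0_{j,i,r}(h)=\sum_{t\in[T]}w_t\,v_i(u_j^t)\,\one\{h_{j,i,r}(\mathbf u^t)=h\}.
\end{equation}
Then $\avg_{j,i,r}|W^0_{j,i,r}|_1\ge\gamma^2-7\alpha$.
\end{lemma}

\paragraph{The decoder.}
Each coordinate of $u_j$ will indicate the sign of a score, which measures how well the strategies in layer $j$ are aligned with their hashed labels. It must respond to scores as small as $\eta$. Rescaling the score by $1/\eta$ would amplify errors in the labels by the same factor. We avoid this by allowing the payoff function to alter a small fraction of the labels.

Let $\mathcal H$ be a finite set of labels. The decoder receives a table $y=(y_r(h))_{r\in[R],h\in\mathcal H}$ of real numbers and reference labels $g=(g_r)_{r\in[R]}$. A \emph{relabeling} is a family $\pi=(\pi_r)_{r\in[R]}$ of distributions on $\mathcal H$. Its cost and its score are
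\[
\cost_g(\pi)=\avg_r\big(1-\pi_r(g_r)\big),\qquad y(\pi)=\avg_r\sum_h\pi_r(h)y_r(h).
\]
Define
\begin{equation}\label{eq:dec}
D^\pm(y,g)=\min\Big\{1,\ \min_\pi\Big[\frac{\cost_g(\pi)}\alpha+\frac{(\pm y(\pi))_+}\eta\Big]\Big\},
\qquad
\dec(y,g)=\frac{1+D^+(y,g)-D^-(y,g)}2.
\end{equation}
Note that $\dec(y,g)\in[0,1]$. The two inner minimizations are linear programs. Let $\pi^+$ and $\pi^-$ be minimizers, selected by a fixed rule. The next lemma is proved in App.~\ref{app:decoder}.

\begin{lemma}\label{lem:decoder}
The decoder has the following properties.
\begin{enumerate}
\item[(a)] If $\dec(y,g)<1$, then $\cost_g(\pi^+)\le\alpha$ and $y(\pi^+)\le\eta$. If $\dec(y,g)>0$, then $\cost_g(\pi^-)\le\alpha$ and $y(\pi^-)\ge-\eta$.
\item[(b)] For any two inputs,
\[
|\dec(y,g)-\dec(y',g')|\le\frac1\alpha\avg_r\one\{g_r\ne g'_r\}+\frac1\eta\avg_r\max_h|y_r(h)-y'_r(h)|.
\]
\end{enumerate}
\end{lemma}

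In our game the table will depend only on the current layer, and earlier layers will enter only through $g$. Thus the large factor $1/\eta$ in (b) does not compound across layers.

\paragraph{The game.}
There is one \emph{team} for each index $\tau=(j,i,r,\omega)\in[L]\times[d]\times[R]\times\Omega$. A \emph{state} $X$ assigns a vector $X_\tau\in[-1,1]^b$ to every team. We decode a state into a tower $\mathbf u=\mathbf u(X)$ one layer at a time. For $j=1,\dots,L$ and $i\in[d]$, take $\mathcal H=\{0,1\}^{j-1}$ and set
\begin{equation}\label{eq:tower}
y_r^{j,i}(h)=\avg_\omega\langle X_{j,i,r,\omega},\varphi_\omega(h)\rangle,
\qquad g_r^{j,i}=h_{j,i,r}(\mathbf u),
\qquad(u_j)_i=\dec(y^{j,i},g^{j,i}).
\end{equation}
This is well defined because $g^{j,i}$ depends only on $u_1,\dots,u_{j-1}$. The tower does not depend on $f$.

For the input $(y^{j,i},g^{j,i})$, let $\pi^{j,i}$ be $\pi^+$ if $v_i(u_j)>0$, let it be $\pi^-$ if $v_i(u_j)<0$, and let it be the relabeling of cost zero otherwise. By \eqref{eq:v1} and Lem.~\ref{lem:decoder}(a),
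\begin{equation}\label{eq:cert}
\cost_{g^{j,i}}(\pi^{j,i})\le\alpha
\qquad\text{and}\qquad
v_i(u_j)\,y^{j,i}(\pi^{j,i})\le\eta.
\end{equation}
The \emph{payoff vector} of a team is
\begin{equation}\label{eq:G}
G_{j,i,r,\omega}(X)=v_i(u_j)\sum_h\pi_r^{j,i}(h)\,\varphi_\omega(h)\in\R^b.
\end{equation}
For fixed $j$ and $i$, the average of $\langle X_\tau,G_\tau(X)\rangle$ over $r$ and $\omega$ equals $v_i(u_j)y^{j,i}(\pi^{j,i})$. Therefore every state satisfies
\begin{equation}\label{eq:inward}
|G_\tau(X)|_1\le1\quad\text{for all }\tau,
\qquad\qquad
\avg_\tau\langle X_\tau,G_\tau(X)\rangle\le\eta.
\end{equation}

Team $\tau$ consists of the players $(\tau,z)$ with $z\in\F_q^2$. Each has the action set $\{\pm1\}^b$. Since $2^b\le m$, we can duplicate actions to obtain exactly $m$ of them, which does not affect any gap. For an action profile $a$ and a line $\ell$, let $X^\ell(a)$ be the state with $X^\ell_\tau(a)=\avg_{z\in\ell}a_{\tau,z}$. The payoffs are
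\begin{equation}\label{eq:payoff}
U_{\tau,z}(a)=\avg_\ell\ \one\{z\notin\ell\}\,\big\langle a_{\tau,z},G_\tau(X^\ell(a))\big\rangle\in[-1,1].
\end{equation}
The indicator ensures that no player influences a state that is used in her own payoff.

Group $i$ consists of all teams with second index $i$. It has $K=LR\,2^{6L}q^2=(2T)^{O(1)}$ players. Their payoffs involve $f$ only through $\tilde f_i$, which proves (i).

To a product distribution $x$ we assign the $L$ points of the tower $\mathbf u(X)$, where $X_\tau=\avg_z\E_{a\sim x}a_{\tau,z}$ is its \emph{mean state}. The linear programs in \eqref{eq:dec} have $O(R2^L)=(2T)^{O(1)}$ variables. Their data depend on earlier layers only through the labels, so bit lengths do not grow from layer to layer. The tower and the payoffs are thus computable in polynomial time once the seeds are drawn. Together with Lem.~\ref{lem:seeds}, this proves (iii).

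\paragraph{The average gap.}
It remains to prove (ii). Fix $\mu=\sum_tw_tx^t$. Let $X^t$ be the mean state of $x^t$, and let $\mathbf u^t=\mathbf u(X^t)$. Draw $t\sim w$, then $a\sim x^t$, and an independent uniform line $\ell$. Write
\[
\hat X=X^\ell(a),\qquad\hat{\mathbf u}=\mathbf u(\hat X),\qquad\bar G_\tau=\E\,G_\tau(\hat X),
\]
and let $\hat\pi^{j,i}$ be the relabelings used at $\hat X$. We need two more lemmas, proved in Apps.~\ref{app:stable} and \ref{app:gap}. The first says that the sampled state has nearly the same tower and labels as the component from which it was drawn.

\begin{lemma}\label{lem:stable}
For every $j\in[L]$, the quantities
\[
\Delta_j=\E\|\hat u_j-u_j^t\|_1
\qquad\text{and}\qquad
\Gamma_j=\avg_{i,r}\Pr\big[h_{j,i,r}(\hat{\mathbf u})\ne h_{j,i,r}(\mathbf u^t)\big]
\]
are at most $\alpha/\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:gap}
We have $\agap(\mu)\ge\avg_\tau|\bar G_\tau|_1-2\eta$.
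\end{lemma}

Suppose that no point $u_j^t$ is a $\gamma$-fixed point. By \eqref{eq:G},
\begin{equation}\label{eq:W}
\bar G_{j,i,r,\omega}=\sum_hW_{j,i,r}(h)\,\varphi_\omega(h),
\qquad\text{where}\quad
W_{j,i,r}(h)=\E\big[v_i(\hat u_j)\,\hat\pi_r^{j,i}(h)\big].
\end{equation}
The coefficients $W_{j,i,r}$ are the same for all $\omega$. We compare them with the coefficients $W^0_{j,i,r}$ of \eqref{eq:W0}. A distribution $\pi$ is at distance $2(1-\pi(h))$ in $|\cdot|_1$ from the point mass at $h$. Since $|v_i|\le1$, the triangle inequality gives
\begin{align*}
|W_{j,i,r}-W^0_{j,i,r}|_1
&\le\E|v_i(\hat u_j)-v_i(u_j^t)|
+2\,\E\big[1-\hat\pi_r^{j,i}(h_{j,i,r}(\hat{\mathbf u}))\big]\\
&\qquad+2\Pr\big[h_{j,i,r}(\hat{\mathbf u})\ne h_{j,i,r}(\mathbf u^t)\big].
\end{align*}
We average over $i$ and $r$ and apply \eqref{eq:v3}, \eqref{eq:cert} and Lem.~\ref{lem:stable}. This yields
\[
\avg_{i,r}|W_{j,i,r}-W^0_{j,i,r}|_1\le(3\alpha+\Lambda\Delta_j)+2\alpha+2\Gamma_j\le8\alpha.
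\]
The function $W^0_{j,i,r}$ is supported on $S_{j,i,r}=\{h_{j,i,r}(\mathbf u^t):t\in[T]\}$, a set of at most $T$ labels. By Lem.~\ref{lem:entropy} and $\alpha\le\gamma^2/30$,
\[
\avg_{j,i,r}\sum_{h\in S_{j,i,r}}|W_{j,i,r}(h)|\ge\gamma^2-15\alpha\ge\frac{\gamma^2}2.
\]
Applying Lem.~\ref{lem:hash} to \eqref{eq:W} for each $(j,i,r)$, we obtain
\[
\avg_\tau|\bar G_\tau|_1\ge\frac{\gamma^2}2\sqrt{\frac b{6T}}\ge\frac{\gamma^2}5\sqrt{\frac bT}.
\]
Finally, $2\eta\le\frac{\gamma^2}{15}\sqrt{b/T}$. Lem.~\ref{lem:gap} and \eqref{eq:b} now give
\[
\agap(\mu)\ge\frac{2\gamma^2}{15}\sqrt{\frac bT}\ge\frac{\sqrt2\,\gamma^2}{15}\,\varepsilon_{T,m}>\frac{\gamma^2}{11}\,\varepsilon_{T,m}.
\]
This proves (ii), and with it Thm.~\ref{thm:reduction}.\qed

\section{Proof of Theorems \ref{thm:comm} and \ref{thm:ppad}}\label{sec:apply}

Take $\lambda,\gamma,c_0$ from Lem.~\ref{lem:brouwer} and $C_0,K,L$ from Thm.~\ref{thm:reduction}. Set $c=\gamma^2/22$, and let $C\ge2C_0+2$ be a sufficiently large constant. The assumption $n\ge(2T)^C$ gives
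\begin{equation}\label{eq:K}
2K\le(2T)^{C_0+1}\le\sqrt n.
\end{equation}
Both proofs end with the same selection step. If a list of points contains a $\gamma$-fixed point, then the point of the list that minimizes $\|\tilde f(u)-u\|_2$ satisfies $\|f(u)-u\|_2\le\gamma+2\alpha\le2\gamma$.

\begin{proof}[Proof of Thm.~\ref{thm:comm}]
Let $d$ be the largest even integer with $dK\le n$. By \eqref{eq:K} we have $d\ge2$, and hence $n<(d+2)K\le2dK$. It follows that
\[
d\ge n/(2T)^{C_0+1}\ge\sqrt n\ge\max\{T,2^{C/2}\}.
\]
For large $C$, the allowed cost $2^{n/(2T)^C}$ is therefore at most $2^{c_0d/2}$.

Suppose that a protocol or query algorithm of this cost achieves $\agap(\mu)\le c\,\varepsilon_{T,m}$ with probability more than $1/10$ on every game. Let Alice and Bob hold an instance $f$ of Lem.~\ref{lem:brouwer}(b). Consider the game of Thm.~\ref{thm:reduction}, with seeds fixed in advance. Add $n-dK$ dummy players who have payoff zero and affect no one. The dummies have gap zero and make up at most half of the players. A successful output thus has average gap at most $\frac{\gamma^2}{11}\varepsilon_{T,m}$ on the original players.

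By Thm.~\ref{thm:reduction}(i), the payoff function of each player is known to Alice or to Bob. They can therefore simulate a protocol at no extra cost. To answer a query $a$, both compute the towers $\mathbf u(X^\ell(a))$ for all lines $\ell$. They then exchange the values of $\tilde f$ at these $Lq^2$ points, which determine all payoffs at $a$. This takes $O(dLq^2)=O(n)=O(d^2)$ bits.

They run the simulation eleven times independently. With probability at least $1-0.9^{11}>2/3$, one run succeeds. By Thm.~\ref{thm:reduction}(ii), the resulting list of $11TL$ points, which both parties know, then contains a $\gamma$-fixed point. They exchange the values of $\tilde f$ on the list, using $O(TLd)=O(d^3)$ bits, and select a $2\gamma$-fixed point. The total communication is $O(d^22^{c_0d/2}+d^3)$. Since $d\ge2^{C/2}$, this is less than $2^{c_0d}$ for large $C$, contradicting Lem.~\ref{lem:brouwer}(b).
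\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ppad}]
Let $f$ be an instance of Lem.~\ref{lem:brouwer}(a) of dimension $d$. We may assume that $d$ is large, since in bounded dimension a grid search suffices. Put $n=d^2$, and construct the game of Thm.~\ref{thm:reduction} for $T(n)$ and $m(n)$. By \eqref{eq:K}, it has $dK\le n$ players. Form an $n$-player game from $\lfloor n/(dK)\rfloor$ noninteracting copies of it and at most $n/2$ dummy players.

If the algorithm returns $\mu$ with $\agap(\mu)\le c\,\varepsilon_{T,m}$, then on some copy the average gap is at most $\frac{\gamma^2}{11}\varepsilon_{T,m}$. The marginal of $\mu$ on that copy is $T$-sparse. We decode every component on every copy and apply the selection step. By Thm.~\ref{thm:reduction}, this finds a $2\gamma$-fixed point in polynomial time with probability at least $(1-e^{-d})/10$. Repeating the procedure and selecting from the combined list raises the probability above $2/3$. Lem.~\ref{lem:brouwer}(a) completes the proof.
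\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that in games with many players, Hedge is optimal up to a constant factor for polynomially many rounds. The fast rates of self-play begin only after a number of rounds that is polynomial in the number of players. Randomization and extensive communication do not remove this delay, and neither does full knowledge of the game if PPAD is hard.

Several questions remain. Our exponent $C$ depends on the constants in the fixed point lower bounds and is large, so the exact power of $n$ in the optimal regret is not determined here. The reduction in Thm.~\ref{thm:ppad} is randomized only through Lem.~\ref{lem:seeds}, and explicit seeds would make it deterministic. Finally, our payoffs depend on the actions of many players in a highly nonlinear way. It would be useful to know which structured classes of large games admit the same lower bound.

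\begin{thebibliography}{99}\small

\bibitem{ALM26} O.~Abbadi, R.~Laraki and P.~Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113, 2026.

\bibitem{AKS24} I.~Anagnostides, A.~Kalavasis and T.~Sandholm. Computational lower bounds for regret minimization in normal-form games. arXiv:2411.01721, 2024.

\bibitem{AD20} H.~Asi and J.~Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In \emph{NeurIPS}, 2020.

\bibitem{BR17} Y.~Babichenko and A.~Rubinstein. Communication complexity of approximate Nash equilibria. In \emph{STOC}, 2017.

\bibitem{B97} B.~Berger. The fourth moment method. \emph{SIAM Journal on Computing}, 26(4), 1997.

\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CCF02} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

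\bibitem{CCT17} X.~Chen, Y.~Cheng and B.~Tang. Well-supported vs.\ approximate Nash equilibria: query complexity of large games. In \emph{ITCS}, 2017.

\bibitem{CG89} B.~Chor and O.~Goldreich. On the power of two-point based sampling. \emph{Journal of Complexity}, 5(1), 1989.

\bibitem{DEEK26} Y.~Dagan, N.~Eisen, L.~Erez and T.~Koren. Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

\bibitem{DFG21} C.~Daskalakis, M.~Fishelson and N.~Golowich. Near-optimal no-regret learning in general games. In \emph{NeurIPS}, 2021.

\bibitem{FGK23} D.~Foster, N.~Golowich and S.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In \emph{ICML}, 2023.

\bibitem{GKP21} A.~Ganor, Karthik C.~S. and D.~P\'alv\"olgyi. On communication complexity of fixed point computation. \emph{ACM Transactions on Economics and Computation}, 2021. arXiv:1909.10958.

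\bibitem{HM10} S.~Hart and Y.~Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. \emph{Games and Economic Behavior}, 69(1), 2010.

\bibitem{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{STOC}, 1998.

\bibitem{LFO26} M.~Liu, G.~Farina and A.~Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

\bibitem{Sparse26} On the computation of sparse equilibria in normal-form games. Preprint, arXiv:2612.12219, 2026.

\bibitem{PR24} B.~Peng and A.~Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. In \emph{COLT}, 2024.

\bibitem{R16} A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In \emph{FOCS}, 2016. arXiv:1606.04550.

\bibitem{SJFR26} A.~Soleymani, P.~Jaillet, G.~Farina and A.~Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.

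\bibitem{SP26} A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

\bibitem{SALS15} V.~Syrgkanis, A.~Agarwal, H.~Luo and R.~Schapire. Fast convergence of regularized learning in games. In \emph{NeurIPS}, 2015.

\bibitem{T26} T.~Tsuchiya. Minimax optimal regret in matrix games. arXiv:2611.31149, 2026.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Technical Analysis}

\subsection{Proof of Lemma \ref{lem:hash}}\label{app:hash}

Condition on the buckets. The $k$th coordinate of the hashed vector is $Z_k=\sum_{h:\beta(h)=k}\sigma(h)W(h)$. By four-wise independence,
\[
\E Z_k^2=\sum_{h:\beta(h)=k}W(h)^2
\qquad\text{and}\qquad
\E Z_k^4\le3(\E Z_k^2)^2.
\]
H\"older's inequality gives $\E Z_k^2\le(\E|Z_k|)^{2/3}(\E Z_k^4)^{1/3}$, and so $\E|Z_k|\ge(\E Z_k^2/3)^{1/2}$.

Let $n_k$ be the number of elements of $S$ in bucket $k$. We drop the terms with $h\notin S$ from $\E Z_k^2$ and apply the Cauchy--Schwarz inequality in each bucket. This gives
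\[
\sum_{k\in[b]}\E|Z_k|\ge\frac1{\sqrt3}\sum_{h\in S}\frac{|W(h)|}{\sqrt{n_{\beta(h)}}}.
\]
Now average over the buckets. For $h\in S$, pairwise independence and $b\le T$ give $\E\,n_{\beta(h)}\le1+(T-1)/b\le2T/b$. By Jensen's inequality, $\E\,n_{\beta(h)}^{-1/2}\ge\sqrt{b/(2T)}$, and the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:lines}}\label{app:lines}

Fix a coordinate $k\in[b]$. For $x\in\F_q$, let $\xi_x$ be the $k$th coordinate of $a_{(x,sx+s')}$, where $(s,s')$ is uniform. The value $sx+s'$ is uniform, so $\avg_x\E\xi_x=\bar x_k$. For $x\ne x'$, the pair $(sx+s',sx'+s')$ is uniform on $\F_q^2$, and the vectors in columns $x$ and $x'$ are independent. Hence $\xi_x$ and $\xi_{x'}$ are independent, and $\avg_x\xi_x$ has variance at most $1/q$.

Summing over $k$, the expected squared Euclidean error is at most $b/q$. The first bound follows from Jensen's inequality. The second follows in the same way, since each coordinate of the full average has variance at most $1/q^2$.\qed

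\subsection{Proof of Lemma \ref{lem:seeds}}\label{app:seeds}

The labels of a tower depend only on the $Ld$ integers $\lfloor Q(u_k)_i\rfloor\in\{0,\dots,Q\}$. So the left side of (a), viewed as a function of the seeds, is one of at most $L(Q+1)^{2Ld}$ functions.

For (b), round every $\psi_i^t$ toward zero to a multiple of $1/Q$. This preserves the constraint $\sum_t|\psi_i^t|\le1$, so $N_i$ still takes values in $[0,1]$. It changes each $N_i(\theta)$ by at most $T/Q$. After rounding, the left side of (b) is one of at most $L(Q+1)^{TLd}(2Q+1)^{Td}$ functions.

Altogether there are at most $2L(3Q)^{2TLd}$ functions. Since $Q\ge3TL$, the natural logarithm of this number is at most $L+2TLdQ\le dQ^2$. Each function is an average of $dR$ independent variables in $[0,1]$. By Hoeffding's inequality, it deviates from its mean by more than $1/Q$ in a prescribed direction with probability at most $e^{-2dR/Q^2}=e^{-2dQ^2}$. Thus, with probability at least $1-e^{-dQ^2}$, no function in (a) exceeds its mean by more than $1/Q$, and no function in (b) falls below its mean by more than $1/Q$.

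By \eqref{eq:probe} and a union bound over the probes, the mean in (a) is at most $\sum_{k<j}\|u_k-u'_k\|_1+(j-1)/Q$. This proves (a). In (b), undoing the rounding on both sides gives a total error of at most $(2T+1)/Q$, which is at most $\alpha$ by \eqref{eq:Q}.\qed

\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

Draw $t\sim w$ and an independent uniform seed $\theta$. Let $Y_j$ be the bit that the $j$th probe reads from $u_j^t$, so that $Y_{<j}=h_j^\theta(\mathbf u^t)$. Let $H_j=H(Y_j\mid\theta,Y_{<j})$ be the conditional entropy. Given $\theta$, all the bits are functions of $t$. By the chain rule,
\begin{equation}\label{eq:chain}
\sum_{j\in[L]}H_j=H(Y_1,\dots,Y_L\mid\theta)\le\log T.
\end{equation}

Fix $j$, and let $t'$ be a conditionally independent copy of $t$ given $(\theta,Y_{<j})$. Put $\rho=\Pr[Y_j=1\mid\theta,Y_{<j}]$. The $j$th probe reads different bits from $u_j^t$ and $u_j^{t'}$ with probability $\E[2\rho(1-\rho)]$. This is at most $H_j$, because the binary entropy of $\rho$ is at least $2\min\{\rho,1-\rho\}$.

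The conditional law of $t'$ given $(t,\theta)$ depends on $\theta$ only through its first $j-1$ probes. Hence the pair $(t,t')$ is independent of the $j$th probe, and \eqref{eq:probe} yields
\[
\E\|u_j^t-u_j^{t'}\|_1\le H_j+1/Q.
\]

Now take $\psi^t=w_t\,v(u_j^t)$ in Lem.~\ref{lem:seeds}(b). With this choice, $N_i(\theta_{i,r})=|W^0_{j,i,r}|_1$. Moreover,
\begin{align*}
\avg_i\E_\theta N_i(\theta)
&=\E\big\|\E[v(u_j^t)\mid\theta,Y_{<j}]\big\|_1\\
&\ge\E\|v(u_j^t)\|_1-\E\|v(u_j^t)-v(u_j^{t'})\|_1\\
&\ge\gamma^2-4\alpha-\Lambda(H_j+1/Q).
\end{align*}
The second line uses the triangle inequality and Jensen's inequality, and the third uses \eqref{eq:v2} and \eqref{eq:v3}. By \eqref{eq:chain} and the choice of $L$, we have $\Lambda\avg_jH_j\le\alpha$. By \eqref{eq:Q}, we have $\Lambda/Q\le\alpha$. Averaging over $j$ and subtracting the error $\alpha$ of Lem.~\ref{lem:seeds}(b) leaves $\gamma^2-7\alpha$.\qed

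\subsection{Proof of Lemma \ref{lem:decoder}}\label{app:decoder}

The relabeling that puts all its mass on the reference labels has cost zero, and its score is either nonpositive or nonnegative. So at least one of $D^+$ and $D^-$ is zero. In particular, $D^+=1$ implies $\dec(y,g)=1$.

Thus, if $\dec(y,g)<1$, the objective value of $\pi^+$ is less than one. Both of its terms are nonnegative, so $\cost_g(\pi^+)\le\alpha$ and $y(\pi^+)\le\eta$. The argument for $\pi^-$ is symmetric. This proves (a).

For (b), every relabeling $\pi$ satisfies
\[
|\cost_g(\pi)-\cost_{g'}(\pi)|\le\avg_r\one\{g_r\ne g'_r\},
\qquad
|y(\pi)-y'(\pi)|\le\avg_r\max_h|y_r(h)-y'_r(h)|.
\]
The set of relabelings does not depend on the input. Hence each of $D^+$ and $D^-$ changes by at most the right side of (b), and so does half of their difference.\qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Lem.~\ref{lem:seeds}(a) holds for all pairs of towers, and in particular for the random pair $(\hat{\mathbf u},\mathbf u^t)$. Taking expectations gives
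\[
\Gamma_j\le\sum_{k<j}\Delta_k+L/Q.
\]
Since $|\varphi_\omega(h)|_1=1$, the entries $y_r^{j,i}(h)$ of \eqref{eq:tower} at the states $\hat X$ and $X^t$ differ by at most
\[
\avg_\omega|\hat X_{j,i,r,\omega}-X^t_{j,i,r,\omega}|_\infty
\]
for all $h$ simultaneously. By Lem.~\ref{lem:lines}, applied conditionally on $t$, this bound has expectation at most $\nu\le\eta/Q$. Lem.~\ref{lem:decoder}(b), averaged over $i$, now gives
\[
\Delta_j\le\Gamma_j/\alpha+1/Q.
\]
Let $s_j=\sum_{k<j}\Delta_k+(L+1)/Q$. The bounds on $\Gamma_j$ and $\Delta_j$ show that $\Gamma_j\le s_j$ and $\Delta_j\le s_j/\alpha$. Hence $s_{j+1}=s_j+\Delta_j\le(2/\alpha)s_j$. By \eqref{eq:Q},
\[
\max\{\Delta_j,\Gamma_j\}\le s_{L+1}\le\Big(\frac2\alpha\Big)^L\frac{L+1}Q\le\frac\alpha\Lambda,
\]
as claimed.\qed

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:gap}

Fix a team $\tau$, and choose $a^*\in\{\pm1\}^b$ with $\langle a^*,\bar G_\tau\rangle=|\bar G_\tau|_1$. When $z\notin\ell$, the state $X^\ell(a)$ does not depend on $a_{\tau,z}$. By \eqref{eq:payoff}, a player $(\tau,z)$ who deviates to $a^*$ therefore earns
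\[
\E\big[\one\{z\notin\ell\}\,\langle a^*,G_\tau(\hat X)\rangle\big].
\]
The average of this over $z$ is $(1-1/q)|\bar G_\tau|_1\ge|\bar G_\tau|_1-1/q$.

Let $\bar X_\tau=\avg_za_{\tau,z}$. Removing the indicator from \eqref{eq:payoff} changes the average payoff of the team by at most $1/q$. So without deviation, the average expected payoff of the team is at most
\[
\E\langle\bar X_\tau,G_\tau(\hat X)\rangle+\frac1q
\le\E\langle\hat X_\tau,G_\tau(\hat X)\rangle+2\nu+\frac1q.
\]
Here we used $|G_\tau|_1\le1$ and $\E|\bar X_\tau-\hat X_\tau|_\infty\le2\nu$, which follows from Lem.~\ref{lem:lines}.

We subtract the two bounds, average over the teams and apply \eqref{eq:inward} at the state $\hat X$. Since $1/q\le\nu$ and $4\nu\le\eta$,
\[
\agap(\mu)\ge\avg_\tau|\bar G_\tau|_1-\eta-2\nu-\frac2q\ge\avg_\tau|\bar G_\tau|_1-2\eta,
\]
which is the stated bound.\qed

\end{document}
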